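# Attributing Hacks from Any Local Minimum: Large-Sample Change Point Recovery with Free Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2016) proposed a logarithmic total variation penalty for dating attack campaigns from interval-censored data. The objective is nonconvex, so its usefulness depends on its local minima. We prove that, when knots may move, all of them are statistically correct. Consider an additive hazard model with finitely many static features, step function coefficients, a box constraint, and separated inspection times with a regular density. For a sufficiently concave logarithm and a wide range of penalty levels, with probability tending to one, *every* local minimizer has exactly the true number of change points in every coefficient. Their positions and sizes are recovered at a rate that can be taken within logarithmic factors of $n^{-1/2}$. Neither irrepresentability nor restricted strong convexity is needed. Convex total variation can fail in the same model under every tuning. The proof is a positive commutator estimate. It also gives exact recovery, by all bounded local minimizers at low noise, for a class of elliptic inverse problems on measures in any dimension.

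## 1 Introduction

A blacklist reveals only that a website was compromised at some time between two inspections. Liu et al. [13] model such data by an additive hazard with one coefficient function per feature. A jump in a coefficient is read as the start or end of a campaign, so a false jump is a false report of an attack.

Convex total variation shrinks jumps, and it charges a staircase the same as a single step. For these reasons [13] introduced a penalty that charges the logarithm of each jump. The resulting problem is nonconvex and is solved by local search. This leaves open whether the change points found by local search are the true ones.

The standard theory of nonconvex penalties cannot answer this. It requires the curvature of the loss to dominate the concavity of the penalty in sparse directions. Here, transferring mass between two knots at distance $r$ has loss curvature $O(r^2)$, while the concavity of the penalty does not depend on $r$.

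We show that the optimality condition for the *positions* of the knots makes up for the missing curvature.

- In the hazard model of Section 2, every local minimizer recovers the change points in large samples (Theorem 2).
- In a simple instance of that model, convex total variation does so with limiting probability at most one half, however it is tuned (Proposition 3).
- The same mechanism works for sparse measures observed at low noise through an elliptic smoothing operator, among local minimizers with bounded weights (Theorem 4).

**Related work.** The closest work is by Pieper and Petrosyan [16]. They study the same penalty on measures and show that local minimizers are finitely supported and fit the data well. These results do not identify the number or positions of the true atoms. Giga et al. [8] bound the number of jumps of global minimizers of a related denoising energy.

For the convex penalty on measures, Duval and Peyré [5] prove exact support recovery under a nondegenerate source condition, which restricts the positions and signs of the atoms. The failure of the fused lasso on staircases is known [18, 19], and Proposition 3 is a censored-data version of it.

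In finite dimension, Loh and Wainwright [14] remove the incoherence condition by using nonconvex penalties, under restricted strong convexity. Fan, Xue and Zou [6] analyze a particular local solution reached from a good initial estimate. For general designs, separable penalties can have bad local minima [23]. Reweighting methods for the log penalty appear in [3] and, for change points, in [9]. Moving the atoms during optimization is an idea of [2, 4].

Our main estimate adapts the dilation argument of Pohozaev [17] and the positive commutator method of Mourre [15]. We know of no earlier use of these ideas to control the local minima of a penalized estimator.

## 2 Background

### 2.1 Hazard regression

The monitoring window is $[0,1]$. A site with features $x\in[0,1]^d$ has cumulative hazard $x^\top W(t)$, where
$$W(t)=b+\int_0^t w(s)\,ds .$$
The vector $b$ is the hazard accumulated before monitoring begins. One feature may be the constant $1$.

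Fix $A>0$. Let $\mathcal W$ be the set of pairs $(b,w)$ in which $b\in[0,A]^d$ and $w:[0,1]\to[0,A]^d$ is a step function. Its jumps, also called knots, may be any finite set of points in $(0,1)$.

Each site is inspected at times $C_1<\dots<C_m$. Put $\Lambda_1=x^\top W(C_1)$ and $\Lambda_l=x^\top(W(C_l)-W(C_{l-1}))$ for $l\ge2$. Let $Y_l$ indicate that no inspection before the $l$th found a hack. Let $N_l$ indicate that the $l$th is the first to find one. The negative log-likelihood of the site is
$$\ell=\sum_{l=1}^m Y_l\big[(1-N_l)\Lambda_l-N_l\log(1-e^{-\Lambda_l})\big].$$
Its average over $n$ independent, identically distributed sites is denoted by $\ell_n(W)$. It is convex in $W$.

We keep $d$ and $m$ fixed and assume the following.

**(A1)** The truth $(b^*,w^*)$ lies in $\mathcal W$. The matrix $\mathbb E\,xx^\top$ is nonsingular. For some $c_0>0$, almost surely $x^\top b^*\ge c_0$ and $x^\top w^*(t)\ge c_0$ for all $t$.

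**(A2)** The inspection times are independent of the features and the hack time. Their joint density $p$ is Lipschitz on $[0,1]^m$ and vanishes unless all consecutive gaps are at least $c_0$. The sum of its $m$ marginal densities is bounded below on $[0,1]$ by a positive constant.

Individual coefficients may vanish on intervals or identically. Their jumps may have any signs, and different features may share change points.

### 2.2 The log total variation

For $\epsilon>0$ let
$$\varphi(a)=\epsilon\log(1+a/\epsilon),\qquad \mathrm{TV}_{\log}(w_j)=\sum_{t}\varphi\big(|w_j(t+)-w_j(t-)|\big).$$
This is the penalty of [13], normalized so that $\varphi(0)=0$ and $\varphi'(0)=1$. The objective is
$$F_n(b,w)=\ell_n(W)+\gamma\sum_{j=1}^d\mathrm{TV}_{\log}(w_j),\qquad (b,w)\in\mathcal W .$$

## 3 Recovering Change Points

### 3.1 Local minimizers

**Definition 1.** A point of $\mathcal W$ with $F_n<\infty$ is a *local minimizer* if neither of the following lowers $F_n$:

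(a) a sufficiently small step along the segment towards any given point of $\mathcal W$;

(b) a sufficiently small displacement of one knot of one coefficient.

The allowed step size may depend on the direction. In particular, every local minimizer for the $L^1$ topology qualifies. A global minimizer exists almost surely (Appendix A.1).

**Theorem 2 (Exact recovery).** *Assume (A1) and (A2). There are $\epsilon_0,C>0$, depending only on the distribution of the data, with the following property. Fix $\epsilon\in(0,\epsilon_0]$, and let*
$$\gamma=\gamma_n\to0,\qquad \gamma_n\sqrt n/\log n\to\infty .$$
*With probability tending to one, every local minimizer $(b,w)$ of $F_n$ satisfies:*

1. *For each $j$, the functions $w_j$ and $w_j^*$ have the same number of jumps.*
2. *The ordered jump positions, the successive levels, and $b$ are all within $C\gamma_n$ of their true values.*

The probability that a hack at time $t$ is due to feature $j$ is $x_jw^*_j(t)/x^\top w^*(t)$. By the theorem, every local minimizer estimates this function with $L^1$ error $O(\gamma_n)$.

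The concavity of the penalty is needed.

**Proposition 3 (The convex penalty).** *Assume (A1) and (A2) with $d=m=1$ and $x\equiv1$. Suppose that $0<w^*<A$ and that $w^*$ has two consecutive upward jumps. Replace $\mathrm{TV}_{\log}$ by ordinary total variation, and take any $\gamma_n\ge0$ and $\varrho_n\to0$. Let $\mathcal E_n$ be the event that some minimizer has the true number of jumps, with positions, levels and $b$ within $\varrho_n$ of the truth. Then $\limsup\mathbb P(\mathcal E_n)\le1/2$.*

### 3.2 Variational characterization

Let $V=W-W^*$. The usual basic inequality gives only $\|V\|_2^2=O(\gamma)$. That leaves room for clusters of large knots of opposite signs. The main step of the proof improves the bound to $\|V\|_2=O(\gamma)$ by using two variations.

The first pulls $w$ towards $w^*$ with a weight $\chi\ge0$ that vanishes at the true change points. To leading order it controls $\int\chi|V|^2$, so it says nothing near those points.

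The second moves all knots along a vector field $X$ that equals $t-s$ near each true change point $s$. It leaves the penalty unchanged, and the same motion leaves the truth fixed. To leading order the loss changes by $\frac32\int X'|V|^2$, weighted by the Fisher information.

For large $M$, the weight $M\chi+\frac32X'$ is positive everywhere. The two variations together therefore control the whole error.

### 3.3 Other smoothing operators

Let $\mathcal M$ be a closed Riemannian manifold of dimension $D$. Let $K$ be a real, self-adjoint, positive definite, classical elliptic pseudodifferential operator of order $-2\alpha$ on $\mathcal M$. Put $\sigma=\alpha-D/2$.

Let $\mu=\sum_{i=1}^k\mu_i\delta_{s_i}$, with $k\ge1$, distinct positions and nonzero real weights. For finitely supported $\nu=\sum_l a_l\delta_{t_l}$, define
$$F(\nu)=\tfrac12\langle K(\nu-\mu),\nu-\mu\rangle-\langle z,\nu\rangle+\gamma\sum_l\varphi(|a_l|).$$
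Up to a constant, this is penalized least squares for data $T\mu+\xi$, with $K=T^*T$ and $z=T^*\xi$.

We call $\nu$ a local minimizer if $F$ cannot be lowered by a small joint change of weights and positions, nor by inserting a sufficiently small atom at any given point.

For $\sigma>2$ put $\|z\|_*=\|z\|_{C^2}$. For $1<\sigma<2$ put, in a fixed finite atlas,
$$\|z\|_*=\|z\|_{C^1}+\sup_{t\ne t'}\frac{|\nabla z(t)-\nabla z(t')|}{|t-t'|^{\sigma-1}\log(e+1/|t-t'|)} .$$
Sobolev embedding gives $\|T^*\xi\|_*\le C\|\xi\|$. For Gaussian white noise of level $n^{-1/2}$, the standard modulus of continuity bound for Gaussian fields gives $\|z\|_*=O_P(n^{-1/2})$.

**Theorem 4 (Sparse measures).** *Suppose that $\sigma>1$ and $\sigma\ne2$. There are $\epsilon_0,C>0$, depending only on $K$ and $\mu$, with the following property. For every $\epsilon\in(0,\epsilon_0]$ and $A>\max_i|\mu_i|$ there are $\gamma_0,\delta_0>0$ such that, whenever*
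$$0<\gamma\le\gamma_0,\qquad \|z\|_*\le\delta_0\gamma/\log^2(1/\gamma),$$
*$F$ has a local minimizer with all $|a_l|\le A$. Every such local minimizer has exactly $k$ atoms, with positions and weights within $C\gamma$ of those of $\mu$.*

The configuration of $\mu$ affects the constants, but no source condition is imposed on it.

## 4 Examples

**Deconvolution.** On a flat torus, let $T$ be convolution with a Matérn kernel, so that $K=(1-\Delta)^{-\alpha}$. Theorem 4 applies whenever $\alpha>D/2+1$ and $\alpha\ne D/2+2$. The periodic Laplace kernel is the case $D=1$, $\alpha=2$.

**Shallow ReLU networks.** Consider networks $\sum_la_l(t_l\cdot x)_++c\cdot x$ with unit vectors $t_l\in\mathbb R^{D+1}$ and an unpenalized linear term. Fit a teacher of the same form under the population squared loss with standard Gaussian inputs.

The linear term absorbs the odd part. What remains is the cosine transform of a measure on projective space. On spherical harmonics of even degree $j$, its eigenvalues have modulus proportional to
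$$\big|\Gamma(\tfrac{j-1}2)\big|\big/\Gamma(\tfrac{j+D+2}2);$$
see [10]. They are nonzero and have a classical expansion of order $-(D+3)/2$. By the functional calculus of [20], $K$ satisfies our assumptions with $\sigma=3/2$.

Hence, for small $\epsilon$ and then small $\gamma$, every bounded local minimizer has exactly the teacher's width. The teacher's directions need only be pairwise nonparallel. Compare [1], which treats the convex penalty under structural conditions on the teacher.

## 5 Conclusion

Under our assumptions, the nonconvexity of the log total variation produces no false change points in large samples, provided the knots can move. Any search that ends at a local minimizer may therefore be used.

The hazard result has limits. The dimension is fixed, the features are static, and $\epsilon_0$ depends on the truth. We do not treat the monotonicity constraint of [13] or bound the running time of a search. The implementation in [13] freezes the knots on a grid, so it needs a knot-moving step before Theorem 2 applies.

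## Appendix A: Proofs of technical results

In A.1–A.3, $\|\cdot\|$ is the $L^2[0,1]$ norm. Throughout, $\|\nu\|_1$ is the total mass of $|\nu|$, summed over coordinates.

### A.1 Preliminaries

**Existence.** The inspection times divide $[0,1]$ into at most $nm+1$ cells. In each cell, choose two values of $w_j$ that bracket its mean. Replace $w_j$ there by a function that takes these values in their original order and has the same integral.

The likelihood is unchanged. The penalty does not increase, because $\varphi$ is increasing and subadditive. We may therefore minimize over functions with at most $2(nm+1)$ pieces. This set is compact in $L^1$, and $F_n$ is lower semicontinuous on it. Almost surely $F_n$ is finite at the truth.

**The population gradient.** Fix a small $u_0>0$. Let $\mathcal V$ be the set of Lipschitz functions $V$ with $\|V\|_\infty\le u_0$ and $|V_j'|\le A$ for all $j$. For $W=W^*+V$ with $V\in\mathcal V$, all $\Lambda_l$ lie in a fixed compact subset of $(0,\infty)$.

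Let $g=g_V$ be the $L^2$ gradient of $\mathbb E\ell$ at $W$, and put $q(t)=\int_t^1g$. The empirical derivative in a Lipschitz direction $Z$ is
$$\nabla\ell_n[Z]=q_n(0)\cdot Z(0)+\int q_n\cdot Z' .$$
Here $q_n(t)$ is the sample mean of $\sum_l x\,\partial_l\ell\,1(C_l>t)$, and $\partial_l$ is the derivative in $x^\top W(C_l)$. Its expectation is $q(t)$. Write $e=q_n-q$.

Let $S_j$ be the set of jumps of $w_j^*$. Let $S\subset(0,1)$ be a nonempty finite set containing every $S_j$. Let $4r_0$ be the minimum spacing of $S\cup\{0,1\}$. For $r\le r_0$ define
$$\rho(t)=\operatorname{dist}(t,S),\qquad \chi_r=\min(1,\rho^2/r^2).$$
Fix a smooth $X$, supported in $\{\rho<r_0\}$, that equals $t-s$ near each $s\in S$.

**Lemma 5.** *There are a bounded coercive operator $\mathcal I$ on $L^2$ and constants $c_1,C_1>0$, depending only on the data distribution, such that on $\mathcal V$*
$$\int g\cdot V\ge c_1\|V\|^2,\qquad\|g\|\le C_1\|V\|,\qquad\|g-\mathcal IV\|\le C\|V\|_\infty\|V\|. \tag{1}$$
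*There are also $M,c>0$ such that, along any sequence in $\mathcal V$ with $\|V\|_\infty\to0$ and $V/\|V\|\to0$ weakly,*
$$\int g\cdot\big[(M\chi_{r_0}+X')V-XV'\big]\ge(c-o(1))\|V\|^2. \tag{2}$$

*Proof.* Given $x$ and inspection times $\mathbf t=(t_1,\dots,t_m)$, write the expected excess loss as $G(u;x,\mathbf t)$, where $u_l=x^\top V(t_l)$. For small $u$, the function $G$ is smooth and uniformly strongly convex in $u$. It satisfies $G(0)=0$ and $\nabla G(0)=0$. It depends on $\mathbf t$ smoothly through the Lipschitz function $W^*$.

By (A1) and (A2), $\mathbb E|u|^2\asymp\|V\|^2$. Let $\mathcal I$ be the Hessian of $\mathbb EG$ at $V=0$. Taylor's formula and the boundedness of $p$ give (1).

Splitting $\nabla^2G(0)$ into diagonal and off-diagonal entries gives $\mathcal IV=\Sigma V+BV$. Here $\Sigma(t)$ is a Lipschitz, uniformly positive definite matrix, and $B$ is an integral operator with a Lipschitz kernel. We treat the three parts of $g$ in (2) separately.

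After integration by parts, the contribution of $\Sigma V$ is
$$\int V^\top\big[(M\chi_{r_0}+\tfrac32X')\Sigma+\tfrac12X\Sigma'\big]V .$$
Near $S$ we have $X'=1$ and $X$ is small. Elsewhere $\chi_{r_0}$ is bounded below. For large $M$, the matrix in brackets is therefore uniformly positive definite.

The contribution of $BV$ is
$$\int V\cdot\big[(M\chi_{r_0}+2X')BV+X(BV)'\big].$$
Both $V\mapsto BV$ and $V\mapsto(BV)'$ have bounded kernels, so they are compact. This contribution is $o(\|V\|^2)$.

For $N=g-\mathcal IV$, only $\int N\cdot XV'$ is not covered by (1). Let $G_3$ be $G$ minus its quadratic Taylor polynomial. Both $pG_3$ and its derivatives $\partial_{t_l}(pG_3)$ at fixed $u$ are $O(|u|^3)$. By the chain rule,
$$\int N\cdot XV'=\mathbb E_x\sum_l\int X(t_l)\Big[\frac{d}{dt_l}(pG_3)-\partial_{t_l}(pG_3)\Big]d\mathbf t .$$
Integrate the total derivative by parts, using that $X$ vanishes at $0$ and $1$. The result is $O(\|V\|_\infty\|V\|^2)$. ∎

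**Lemma 6.** *Let $r$ range over the numbers $r_02^{-i}\ge\gamma$, with $i\ge0$. There is a deterministic $\delta=\delta_n\to0$ such that, with probability tending to one, for all $V\in\mathcal V$,*
$$\|e\|_\infty\le\delta\gamma,\qquad \max_{s\in S}\sup_{|t-s|\le r}|e(t)-e(s)|\le\delta_r\gamma\sqrt r, \tag{3}$$
*where the random numbers $\delta_r$ satisfy $\sum_r\delta_r\le\delta$.*

*Proof.* We use [22, Theorem 2.14.2]. For a class with envelope $\bar f$, the expected supremum of the centered sample mean is at most
$$Cn^{-1/2}\|\bar f\|_{L^2(P)}\int_0^1\sqrt{1+\log N_{[\,]}\big(u\|\bar f\|_{L^2(P)}\big)}\,du .$$
The class defining $e(t)-e(s)$ has envelope $C\sum_l1(|C_l-s|\le r)$, whose norm is of order $\sqrt r$. The scores are bounded and Lipschitz in $V$. The class $\mathcal V$ has sup-norm entropy $O(1/u)$ [12], and the thresholds $t$ need $O(u^{-2})$ brackets. The entropy integral is therefore bounded uniformly in $r$.

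The expected supremum is $O(\sqrt{r/n})$. Likewise, $\mathbb E\sup_V\|e\|_\infty=O(n^{-1/2})$. There are $O(\log n)$ values of $r$, so Markov's inequality finishes the proof. ∎

In particular, (3) gives
$$\Big|\nabla\ell_n[Z]-\int g\cdot Z\Big|\le C\delta\gamma\big(|Z(0)|+\|Z'\|_{L^1}\big). \tag{4}$$

### A.2 Proof of Theorem 2

It suffices to take any sequence of data sets satisfying (3), choose any local minimizer for each, and prove the conclusions for all large $n$. Put
$$V=W-W^*,\qquad\nu=Dw,\qquad\mu=Dw^*,\qquad\kappa=\varphi'(A).$$
Thus $V''=\nu-\mu$.

**Optimality conditions.** Let $(\tilde b,\tilde w)\in\mathcal W$ and $\tilde\nu=D\tilde w$. Definition 1(a) gives
$$\nabla\ell_n[W-\tilde W]\le\gamma\Big[\sum_{\text{knots }t}\varphi'(|a_t|)\big(|\tilde\nu|(\{t\})-|a_t|\big)+|\tilde\nu|(\text{non-knots})\Big]. \tag{5}$$
Here $a_t$ is the jump of $w$ at $t$, and both terms are taken coordinatewise and summed. By step function approximation, (5) also holds for piecewise Lipschitz $\tilde w$ with values in the box.

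Moving a knot does not change the penalty. Definition 1(b) therefore gives
$$q_{n,j}(t-)\,q_{n,j}(t+)\le0\quad\text{at every knot }t\text{ of }w_j. \tag{6}$$

**Step 1: consistency.** Taking $\tilde W=W^*$ in (5) gives $\nabla\ell_n[V]\le\gamma(\|\mu\|_1-\kappa\|\nu\|_1)$.

Fix $\tau\in(0,1]$ so small that $\tau V\in\mathcal V$ for every point of $\mathcal W$. By convexity, $\nabla\ell_n[V]$ is at least the derivative in the same direction at $W^*+\tau V$. By (1) and (4), that derivative is at least $c_1\tau\|V\|^2-C\delta\gamma$.

Hence $\|\nu\|_1=O(1)$ and $\|V\|^2=O(\gamma)$. Since $V$ is uniformly Lipschitz, $\|V\|_\infty\to0$. From now on $V\in\mathcal V$.

**Step 2: pulling towards the truth.** Fix $j$ and write $\chi=\chi_r$. Change only coordinate $j$, by setting
$$\tilde w_j=(1-\chi)w_j+\chi w_j^*,\qquad\tilde b_j=b_j-\chi(0)V_j(0).$$
Since $\chi\mu_j=0$, we have
$$\tilde\nu_j=(1-\chi)\nu_j-\chi'V_j'\,dt,\qquad Z_j:=W_j-\tilde W_j=\chi V_j-\int_0^{\,\cdot}\chi'V_j .$$
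So (5) gives
$$\nabla\ell_n[Z]+\gamma\kappa\int\chi\,d|\nu_j|\le\gamma\int|\chi'||V_j'| .$$

On an interval $I$ that avoids $S$,
$$\int_I|V_j'|\le C|I|^{-1}\int_I|V_j|+|I|\,|\nu_j|(I).$$
Partition $\{0<\rho<r\}$ into intervals of length comparable to $\tau'\rho$, where $\tau'>0$ is small. On this set $|\chi'|=2\rho/r^2$. Summing gives
$$\int|\chi'||V_j'|\le C\tau'\int\chi\,d|\nu_j|+C_{\tau'}r^{-3/2}\|V\| .$$

The set $\{\rho\ge r\}$ consists of intervals of length at least $2r_0$. On it, $|V_j|+|V_j'|\le C(\|V\|+\int\chi\,d|\nu_j|)$. On its complement, $\chi\le|\chi'|$. The error in (4) is therefore at most $C\delta\gamma(\int\chi\,d|\nu_j|+r^{-3/2}\|V\|)$.

Taking $\tau'$ small, we obtain for large $n$, uniformly in $r\le r_0$,
$$\int g_jZ_j+\frac{\gamma\kappa}2\int\chi_r\,d|\nu_j|\le C\gamma r^{-3/2}\|V\|. \tag{7}$$
Since $\|Z_j\|\le Cr^{-1/2}\|V\|$, it follows that
$$|\nu_j|(\{\rho\ge r\})\le C\big(r^{-1/2}\|V\|^2/\gamma+r^{-3/2}\|V\|\big). \tag{8}$$
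The same proof gives (8) with $\rho=\operatorname{dist}(\cdot,S_j)$. If $S_j$ is empty, take $\rho=\infty$ and $\chi=1$.

**Step 3: moving the knots.** By (6), at each knot $t$ of $w_j$ the number $-q_j(t)$ is a convex combination of $e_j(t-)$ and $e_j(t+)$. Near $s\in S$, split it into $e_j(s)$ and a remainder.

Because $X(s)=0$, the integral of $X$ against $\nu$ over the neighborhood of $s$ equals the integral of $X''V$ there. This is $O(\|V\|)$. The terms $e_j(s)$ thus contribute $O(\delta\gamma\|V\|)$ to $\int Xq\cdot d\nu$.

By (3) and (8), the remainder on $\{r/2\le\rho<r\}$ contributes at most
$$C\delta_r\gamma r^{3/2}|\nu|(\{\rho\ge r/2\})\le C\delta_r(\|V\|^2+\gamma\|V\|).$$
The set $\{\rho<\gamma\}$ contributes $O(\delta\gamma^2)$.

On the other hand, $X\mu=0$ and $q'=-g$. Two integrations by parts give
$$-\int Xq\cdot d\nu=\int g\cdot(X'V-XV')-\int X''q\cdot V .$$
Consequently,
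$$\Big|\int g\cdot(X'V-XV')-\int X''q\cdot V\Big|\le C\delta(\|V\|^2+\gamma^2). \tag{9}$$

**Step 4: $\|V\|=O(\gamma)$.** Suppose instead that $\|V\|/\gamma\to\infty$ along a subsequence. We may assume that $V/\|V\|$ converges weakly to some $v$. By (1) and (3), $q_n/\|V\|$ converges uniformly to $\bar q(t)=\int_t^1\mathcal Iv$. We first show that $v=0$.

Let $J$ be a nondegenerate compact interval on which $\bar q_j>0$. By (6), $w_j$ is eventually constant on $J$. Call its value $\lambda$. Apply (5) with $w_j$ replaced by $0$ on $J$. This gives $c\lambda\|V\|\le2\gamma\lambda$, so eventually $\lambda=0$.

Since $V\to0$ uniformly, $w_j^*$ also vanishes on $J$. Hence $V_j'=0$ on $J$. If $\bar q_j<0$ on $J$, the same argument applies with the bound $A$ in place of $0$. Similarly, $\bar q_j(0)\ne0$ forces $b_j$ to a fixed endpoint of $[0,A]$, and then $V_j(0)=0$.

Thus $v_j$ is constant on each component of $\{\bar q_j\ne0\}$, and it is zero on a component containing $0$. Also $\bar q(1)=0$, and $\bar q_j'=0$ almost everywhere on $\{\bar q_j=0\}$. Integrating over each component gives
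$$\int v\cdot\mathcal Iv=-\sum_j\int\bar q_j'v_j=0 .$$
By coercivity, $v=0$.

It follows that $q$ and $\int_0^{\,\cdot}\chi_{r_0}'V$ are uniformly $o(\|V\|)$. Sum (7) over $j$ with $r=r_0$, multiply by $M$, and add (9). The result is
$$\int g\cdot\big[(M\chi_{r_0}+X')V-XV'\big]\le o(\|V\|^2),$$
which contradicts (2).

Therefore $\|V\|=O(\gamma)$. In particular,
$$\|q_n\|_\infty=O(\gamma),\qquad|q(t)-q(t')|\le C\gamma|t-t'|^{1/2}. \tag{10}$$

**Step 5: one knot near each change point.** Put $r=\gamma^{3/5}$. By (8), the mass of $|\nu_j|$ outside the $r$-neighborhood of $S_j$ tends to zero.

Suppose that two consecutive knots of $w_j$ are within $2r$ of each other. Vary the level between them.

- If the level is in $(0,A)$, the loss has second derivative $O(r^2)=o(\gamma)$. The penalty has second derivative at most $-2\gamma|\varphi''(A)|$.
- If the level is $0$ or $A$, moving it inward shrinks both jumps. The derivative of $F_n$ is then at most $2r\|q_n\|_\infty-2\gamma\kappa<0$.

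Both cases contradict local minimality.

Now test $V_j''=\nu_j-\mu_j$ against a fixed smooth function that equals $1$ near $s\in S_j$ and is supported within $r_0$ of $s$. This shows that there is exactly one knot $t_s$ within $r$ of $s$. Its jump $a_s$ tends to the true jump $\mu_s$.

Call these the main knots. Let $H=o(1)$ be the total mass of all other knots, and put
$$E=\sum_j\sum_{s\in S_j}\big(|a_s-\mu_s|+|t_s-s|\big).$$
Testing also against functions equal to $t-s$ near $s$ gives
$$E\le C_0(\|V\|+H), \tag{11}$$
where $C_0$ depends only on the truth.

On $[0,2r_0]$ the measure $V''$ has mass at most $H$. Together with (11), this gives
$$|V(0)|+|V'(0)|+\|V'\|_{L^1}\le C_0'(\|V\|+H), \tag{12}$$
where $C_0'$ also depends only on the truth.

**Step 6: no other knots.** Put $\theta=\epsilon/\min|\mu_s|$, or $\theta=0$ if $w^*$ has no jumps. The weights $\varphi'(|a_t|)$ are at most $\theta+o(1)$ at the main knots. They equal $1-o(1)$ at the others.

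Let $\tilde W$ be the truth with each jump moved from $s$ to $t_s$. By (5),
$$\nabla\ell_n[W-\tilde W]\le\gamma\big[(\theta+o(1))E-(1-o(1))H\big].$$
By (3), (6) and (10), $q_{n,j}=o(\gamma)$ between $s$ and $t_s$. Hence $\nabla\ell_n[\tilde W-W^*]=o(\gamma E)$. Adding these two relations and using (1), (4), (11) and (12) gives
$$c_1\|V\|^2+\gamma(1-o(1))H\le\gamma(C_0\theta+o(1))(\|V\|+H).$$

Choose $\epsilon_0$ so small that $\theta\le1/4$, $C_0\theta\le1/2$ and $C_1C_0\theta/c_1\le1/5$. For large $n$ we then have
$$\|V\|\le\frac{C_0\theta+o(1)}{c_1}\,\gamma,\qquad\|q_n\|_\infty\le\gamma/4. \tag{13}$$

Finally, cut $[0,1]$ at the main knots of $w_j$. On each resulting interval, let $\tilde w_j$ equal the first value that $w_j$ takes there, and keep $\tilde b=b$. This removes all other knots. It changes the main jumps by at most $H$ in total, and $\sum_j\|w_j-\tilde w_j\|_{L^1}\le H$. By (5) and (13),
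$$-\gamma H/4\le\gamma\big(\theta-1+o(1)\big)H .$$
Thus $H=0$ for large $n$. The error bounds follow from (11)–(13). ∎

### A.3 Proof of Proposition 3

Let $s_1<s_2$ be the two upward jumps. Work on $\mathcal E_n$, and let $t_1<t_2$ be the corresponding fitted knots. For large $n$, the bounds on $w$ are inactive.

For $t\in[t_1,t_2]$, slightly lowering $w$ on $(t_1,t)$ preserves its total variation. When $t=t_2$, so does raising it. Therefore
$$R(t):=-\int_{t_1}^tq_n\ge0,\qquad R(t_1)=R(t_2)=0 .$$
The jumps of $q_n$ are $O(1/n)$ almost surely. By (6), the one-sided derivatives of $R$ at both endpoints are $O(1/n)$. For smooth $f$, integration by parts gives
$$-\int_{(t_1,t_2)}f\,dq_n=\int_{t_1}^{t_2}f''R+O(1/n).$$

By the bracketing bounds in the proof of Lemma 6 and asymptotic equicontinuity, the left side equals
$$\int_{t_1}^{t_2}fg+n^{-1/2}\big(Z_n(f)+o_P(1)\big).$$
Here $Z_n(f)$ is the normalized score at the truth in the direction $f1_{(s_1,s_2)}$. It has a centered normal limit. Since $m=1$, we have $g=\Sigma V+O(V^2)$, where $\Sigma$ is bounded away from zero and infinity.

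The function $V$ is affine on $[\max(s_1,t_1),\min(s_2,t_2)]$, and $W$ is affine on all of $[t_1,t_2]$. Let $L$ be the affine extension of $W^*|_{[s_1,s_2]}$. On $[t_1,t_2]$ we can write $V=U-P$, where $U=W-L$ is affine and $P=W^*-L$. Both true jumps are upward, so $P\ge0$. Moreover, $P$ is supported within $\varrho_n$ of $s_1$ and $s_2$.

Let $f_0$ be $t^2$ minus its projection onto affine functions in $L^2([t_1,t_2],\Sigma\,dt)$. It converges to the corresponding function $f_*$ for $[s_1,s_2]$. As a degree-two orthogonal polynomial, $f_*$ is strictly positive at $s_1$ and $s_2$.

Using affine $f$ in the identity above gives $\|U\|_\infty\le C\int P+O_P(n^{-1/2})$. Since $f_0$ is orthogonal to $U$ and bounded below on the support of $P$,
$$\int_{t_1}^{t_2} f_0g\le-c\int P+o(1)\Big(\|U\|_\infty+\int P\Big)\le o_P(n^{-1/2}).$$
Now take $f=f_0$ and use $f_0''R\ge0$. We obtain $Z_n(f_*)\ge-o_P(1)$ on $\mathcal E_n$. The normal limit of $Z_n(f_*)$ is nondegenerate, so $\limsup\mathbb P(\mathcal E_n)\le1/2$. ∎

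### A.4 Proof of Theorem 4

Write $h=\nu-\mu$, $Q=Kh$ and $\|h\|_K^2=\langle Kh,h\rangle$. Then $\|h\|_K\asymp\|Q\|_{H^\alpha}$, and $|\langle\psi,h\rangle|\le C\|\psi\|_{H^\alpha}\|h\|_K$. Put
$$\delta=\|z\|_*/\gamma,\qquad\kappa=\varphi'(A),\qquad\theta=\epsilon/\min_i|\mu_i|,$$
and let $\rho$ be the distance to the support of $\mu$. It suffices to argue along sequences with $\gamma\to0$ and $\delta\log^2(1/\gamma)\to0$.

At a local minimizer, the function $\eta=(z-Q)/\gamma$ satisfies
$$|\eta|\le1,\qquad\eta(t_l)=\operatorname{sign}(a_l)\varphi'(|a_l|),\qquad\nabla\eta(t_l)=0. \tag{14}$$
We also have the identity
$$\|h\|_K^2+\gamma\langle\eta,h\rangle=\langle z,h\rangle. \tag{15}$$
These give $\|\nu\|_1=O(1)$ and $\|Q\|_\infty\le2\gamma$.

**The commutator.** Choose a smooth vector field $X$ that equals $t-s_i$ in a chart around each $s_i$ and is supported in these charts. Choose a smooth $\chi\asymp\rho^2$. Put
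$$P=M\chi+X\cdot\nabla,\qquad L=K^{-1}.$$
Let $\lambda(t,\zeta)>0$ be the principal symbol of $L$. It is homogeneous of degree $2\alpha$ in $\zeta$. By the symbolic calculus [11, 21], the principal symbol of $LP+P^*L$ is
$$(2M\chi-\operatorname{div}X)\lambda+\partial_\zeta\lambda\cdot\partial_t(X\cdot\zeta)-X\cdot\partial_t\lambda .$$
At $s_i$, Euler's identity reduces this to $(2\alpha-D)\lambda>0$. For large $M$, the symbol is therefore positive everywhere.

Gårding's inequality [7, 21] states that an operator of order $2\alpha$ with positive principal symbol is coercive on $H^\alpha$ up to an $L^2$ term. Since $\sigma>1$, we have $Q\in H^{\alpha+1}$. Hence
$$\langle PQ,h\rangle=\langle PQ,LQ\rangle\ge c\|h\|_K^2-C\gamma^2 .$$
The function $PQ$ vanishes on the support of $\mu$. Substituting $Q=z-\gamma\eta$ and using (14), we get
$$c\|h\|_K^2+\gamma(\kappa-\delta)\int\chi\,d|\nu|\le C\gamma^2+|\langle X\cdot\nabla z,\nu\rangle|. \tag{16}$$

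**The noise.** In each chart, split $\nabla z$ into $\nabla z(s_i)$ and a remainder. The first part contributes $O(\delta\gamma\|h\|_K)$ to the last term of (16). If $\sigma>2$, the remainder contributes $O(\delta\gamma\int\chi\,d|\nu|)$.

Suppose $\sigma<2$. Take a smooth cutoff $\psi_r\ge0$ that is $0$ for $\rho\le r/2$ and $1$ for $\rho\ge r$, with $\|\psi_r\|_{H^\alpha}\le Cr^{-\sigma}$. Since $H^\alpha$ is an algebra, (14) gives
$$\gamma(\kappa-\delta)|\nu|(\{\rho\ge r\})\le-\langle\psi_rQ,h\rangle\le Cr^{-\sigma}\|h\|_K^2. \tag{17}$$
Sum over dyadic annuli down to radius $\gamma$. The remainder contributes at most $C\delta\log^2(1/\gamma)\|h\|_K^2+C\delta\gamma^2$.

In both cases, (16) yields $\|h\|_K=O(\gamma)$ and $\int\chi\,d|\nu|=O(\gamma)$.

**One atom near each $s_i$.** If $\sigma<2$, take $r=\gamma^\beta$ with $1/2<\beta<1/\sigma$. By (17), $|\nu|(\{\rho\ge r\})\to0$. Transferring weight between two atoms within $r$ of $s_i$ has loss curvature $O(r^2)=o(\gamma)$. The penalty has curvature at most $-2\gamma|\varphi''(A)|$. So there is at most one such atom.

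If $\sigma>2$, take $r=\gamma^{1/3}$. The bound on $\int\chi\,d|\nu|$ again gives $|\nu|(\{\rho\ge r\})\to0$. The atoms within $r$ of $s_i$ therefore have total weight $\bar a\to\mu_i$.

Suppose that two of them lie at $t_1$ and $t_2$. Change their weights by $\tau$ and $-\tau$, and translate the whole cluster in the chart by $-\tau(t_1-t_2)/\bar a$. By Taylor's formula, the first and second derivatives $\dot\nu,\ddot\nu$ of this path have norm $O(r^2)$ in the dual of $C^2$. Since $\eta$ is bounded in $C^2$, the loss has curvature
$$\|\dot\nu\|_K^2-\gamma\langle\eta,\ddot\nu\rangle=O(r^4+\gamma r^2)=o(\gamma).$$
This again contradicts local minimality.

In either case, a fixed test function shows that there is exactly one atom $(a_i,t_i)$ within $r$ of $s_i$, and that $a_i\to\mu_i$. The remaining atoms have total mass $H=o(1)$.

**No other atoms.** As in (11), test functions give
$$E:=\sum_i\big(|a_i-\mu_i|+|t_i-s_i|\big)\le C_0(\|h\|_K+H).$$
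The functions $Q/\gamma$ are bounded in $H^\alpha$, which embeds compactly in $C^1$. Also $z/\gamma\to0$ in $C^1$. With $\nabla\eta(t_i)=0$, this gives $\eta(t_i)-\eta(s_i)=o(|t_i-s_i|)$. Identity (15) now implies
$$\|h\|_K^2+\gamma(1-o(1))H\le\gamma(C_0\theta+o(1))(\|h\|_K+H).$$

For small $\epsilon_0$, we get $\|h\|_K\le(C_0\theta+o(1))\gamma$, and hence $\|\eta\|_\infty\le1/2$. At any remaining atom, (14) would require $|\eta|=1-o(1)$. So $H=0$ and $E\le C\gamma$.

**Existence.** Minimize $F$ over $k$-atom measures whose parameters lie in a small fixed closed neighborhood of those of $\mu$. On this neighborhood $\|h\|_K\asymp E$, so
$$F(\nu)-F(\mu)\ge cE^2-C\gamma(\theta+\delta)E .$$
The minimizer satisfies $E\le C\gamma(\theta+\delta)$. It is therefore interior, and its weights are bounded by $A$. For small $\epsilon_0$ it also has $\|\eta\|_\infty<1$, so inserting a small atom increases $F$. It is a local minimizer. ∎
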